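\documentclass[10pt,aps,twocolumn,floatfix]{revtex4-2}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb E}
\newcommand{\bU}{\mathbf U}
\newcommand{\Lmmd}{\mathcal L_{\rm MMD}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{A short proof of tight loss-variance bounds for holographic quantum circuit sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quantum generator of long time series is hard to train if its loss concentrates exponentially in the sequence length $T$. Zhang, Lee, Finke and Zhuang showed that holographic quantum circuit sampling (HQCS) escapes this obstacle: with Haar-random blocks, the variance of its maximum mean discrepancy loss lies between $C_-/T^2$ and $C_+/T$. Here we give a short, self-contained proof of both bounds. The upper bound follows from one estimate, that a single measurement outcome forgets the earlier state exponentially fast. The lower bound follows by freezing all blocks but the first and viewing the loss as a parabola in one random variable. The same proof improves the upper bound to $O(T^{-2})$, with a constant independent of the register size, and needs only unitary 2-designs to do so. The loss variance of Haar-random HQCS is therefore $\Theta(T^{-2})$, uniformly over target distributions.
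\end{abstract}

\maketitle

\section{Introduction}

A generative model of a time series must reproduce a joint distribution whose dimension grows with the sequence length $T$. Quantum circuits can be trained for such tasks by minimizing the maximum mean discrepancy (MMD) between their samples and the data~\cite{gretton,liu}. Training from a random initialization requires the loss to vary appreciably from one circuit to another. For deep circuits that hold a whole trajectory in one register, this variation is exponentially small~\cite{mcclean,rudolph,zlfz}.

Zhang, Lee, Finke and Zhuang~\cite{zlfz} addressed the problem with holographic quantum circuit sampling (HQCS), which repeatedly evolves and partially measures a register of fixed size, as in Ref.~\cite{hrcs}. Their main theorem, Theorem~2 of Ref.~\cite{zlfz}, places the variance of the loss between $C_-/T^2$ and $C_+/T$. Their upper bound applies the Efron--Stein inequality and follows the effect of replacing one block through kernel-weighted transfer maps on one and two replicas. Their lower bound starts from an exact Haar average of the loss over all blocks but the first.

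In this work, we prove the theorem without either construction. For the upper bound, we treat the kernel as a function of a time average of measurement outcomes, and control that average by the law of one outcome at a time. For the lower bound, we hold the later blocks fixed instead of averaging over them. We recover the constant $C_-$ exactly and obtain a smaller $C_+$, under weaker assumptions on the blocks. The argument also closes the gap between the two bounds: the true order is $T^{-2}$.

\section{Generative learning task}

We use the setting of Ref.~\cite{zlfz}. The target is an arbitrary distribution $P_T$ on $[0,1]^T$, fixed independently of the circuit. Trajectories are compared with the normalized exponential kernel
\begin{equation}
K_T(x,y)=\exp\Big[-\frac1T\sum_{t=1}^T\varphi(|x_t-y_t|)\Big].
\label{eq:kernel}
\end{equation}
Here $\varphi:[0,1]\to[0,\infty)$ is measurable, $\varphi(0)=0$, and $M:=\sup\varphi$ is finite, so that $e^{-M}\le K_T\le1$. The kernel is assumed positive semidefinite, as the Gaussian and Laplace kernels are.

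For finite signed measures, write
\begin{equation}
\langle\mu,\nu\rangle_K=\iint K_T(x,y)\,d\mu(x)\,d\nu(y)
\end{equation}
and $\|\mu\|_K^2=\langle\mu,\mu\rangle_K$. The loss of a model distribution $Q$ is the squared MMD~\cite{gretton},
\begin{equation}
\Lmmd=\|Q-P_T\|_K^2 .
\label{eq:loss}
\end{equation}

\section{Holographic quantum circuit sampling and its loss concentration}

\subsection{The sampler}

The device has a memory register $A$ of dimension $d_A\ge1$ and a data register $B$ of dimension $d_B\ge2$. We put $d=d_Ad_B$. The registers start in a fixed state $\rho_0$. Step $t$ applies a unitary block $U_t$ to $AB$, measures the projectors $\Pi_z=I_A\otimes|z\rangle\langle z|$, and turns the outcome $z_t$ into a number $f(z_t)\in[0,1]$ by a fixed readout map. Both registers enter the next step in their post-measurement state, with no reset.

For a circuit $\bU=(U_1,\dots,U_T)$, the model distribution $Q=Q_\bU$ in Eq.~\eqref{eq:loss} is the law of $(f(z_1),\dots,f(z_T))$. We call a random unitary a $k$-design if $\E[U^{\otimes k}X(U^\dagger)^{\otimes k}]$ equals its Haar value for every $X$.

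\subsection{Variance of the loss}

The following statement contains Theorem~2 of Ref.~\cite{zlfz}, whose upper bound is of order $1/T$.

\begin{theorem}
\label{thm:main}
{\rm (Informal version of the tight variance bounds)}
Consider HQCS of fixed size, with a pure initial state and independent Haar-random blocks. Suppose that $\varphi(|f(i)-f(j)|)>0$ for some outcomes $i\ne j$. Then, for every $T\ge1$,
\begin{equation}
\frac{C_-}{T^2}\le\Var[\Lmmd]\le\frac{C_+'}{T^2},
\end{equation}
with positive constants that depend on neither $T$ nor $P_T$.
\end{theorem}

Appendices~\ref{app:upper} and~\ref{app:lower} give the formal statements and complete proofs. The upper bound holds for any initial state and independent 2-designs. The lower bound needs $U_1$ to be a 4-design independent of the other blocks, and those blocks may be arbitrary.

Both bounds reflect the same picture. The kernel is $e^{-S}$, where $S$ is a time average of single-step costs. For a typical fixed circuit, the law of $z_t$ approaches the uniform law exponentially fast. The mean of $S$ thus depends on the circuit mainly through the first few steps, each of weight $1/T$. The shot-to-shot fluctuations of $S$ have size $T^{-1/2}$, but they enter the mean of $e^{-S}$ only at second order. Hence the loss varies by $O(1/T)$. Conversely, the first step alone produces a variation of this size, because the loss is quadratic in the first-step probabilities and the target affects only its linear and constant terms.

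\section{Discussion}

We have reduced the variance theorem for HQCS to a forgetting estimate for one outcome and the variance of a random parabola. At fixed register size, the resulting exponent is optimal for every target.

The $T^{-2}$ upper bound uses the fact that a step whose outcome is ignored preserves the maximally mixed state. It is consistent with two $1/T$ scalings reported in Ref.~\cite{zlfz}. In Fig.~3(a) of that work the sampler is reinitialized every six steps, which is a different model. Its supplementary Theorem~3 concerns a loss on increments, which we do not treat. That loss probes pairs of consecutive outcomes, whose joint law depends on $U_t$ even at late times.

Several questions remain. Our two constants do not match in their dependence on the register size, and a bound on the loss variance is not by itself a guarantee of convergence for an optimizer. The upper bound also relies on independent blocks, so architectures that share parameters across steps~\cite{choi} call for another argument.

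\begin{thebibliography}{99}
\bibitem{gretton} A. Gretton, K. M. Borgwardt, M. J. Rasch, B. Sch\"olkopf, and A. Smola, A kernel two-sample test, J. Mach. Learn. Res. \textbf{13}, 723 (2012).
\bibitem{liu} J.-G. Liu and L. Wang, Differentiable learning of quantum circuit Born machines, Phys. Rev. A \textbf{98}, 062324 (2018).
\bibitem{mcclean} J. R. McClean, S. Boixo, V. N. Smelyanskiy, R. Babbush, and H. Neven, Barren plateaus in quantum neural network training landscapes, Nat. Commun. \textbf{9}, 4812 (2018).
\bibitem{rudolph} M. S. Rudolph, S. Lerch, S. Thanasilp, O. Kiss, O. Shaya, S. Vallecorsa, M. Grossi, and Z. Holmes, Trainability barriers and opportunities in quantum generative modeling, npj Quantum Inf. \textbf{10}, 116 (2024).
\bibitem{zlfz} B. Zhang, M. W. Lee, T. Finke, and Q. Zhuang, Generative learning of time series with holographic quantum circuit sampling, arXiv:2610.15083 (2026).
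\bibitem{hrcs} B. Zhang and Q. Zhuang, Anticoncentrated $n$-bit distribution from $\log(n)$ qubits, arXiv:2511.05433 (2025).
\bibitem{choi} J. Choi and C.-Y. Park, Holographic quantum recurrent neural networks for single-shot generative modeling, arXiv:2612.18058 (2026).
\bibitem{xiong} W. Xiong, Z. Holmes, A. Angrisani, Y. Suzuki, T. Chotibut, and S. Thanasilp, Role of scrambling and noise in temporal information processing with quantum systems, arXiv:2505.10080 (2025).
\bibitem{mo} R. Mo, B. Zhang, and Q. Zhuang, Measurement-induced overconcentration in quantum generative models, arXiv:2607.10055 (2026).
\bibitem{pathirana} L. Pathirana, Central limit theorems for outcome records in disordered quantum trajectories, arXiv:2603.28893 (2026).
\bibitem{mele} A. A. Mele, Introduction to Haar measure tools in quantum information: A beginner's tutorial, Quantum \textbf{8}, 1340 (2024).
\end{thebibliography}

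\onecolumngrid
\appendix

\section{On earlier work}
\label{app:related}

The closest work is Ref.~\cite{zlfz}, which contains the only earlier proof we know. We invoke none of its results, but we reuse several of its ideas.

For the upper bound, the one-copy contraction in Eq.~\eqref{eq:contract} appears in its Appendix~E. Its Appendix~G, on the increment loss, combines convergence to $I/d$ with a second-order Taylor expansion of the kernel. There the remainder is bounded through fourth moments, using cluster counting and a martingale. Our proof differs by conditioning on the whole circuit. The two runs are then independent, and one estimate on one run controls both the linear term and the remainder. This removes the need for fourth moments. It also removes the block replacement, weighted transfer maps and telescoping of Appendix~E, together with its two-replica contraction, whose constant is obtained by a commutant and compactness argument.

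For the lower bound, the choice of the relative weight of two first outcomes as the random variable, and the use of its symmetry to discard the target, come from Appendix~F of Ref.~\cite{zlfz}. Our change is to apply them at fixed $U_2,\dots,U_T$. Lemma~\ref{lem:separate} is a pointwise form of the positivity step used there, and it replaces the exact average over the later blocks and the expansion of the resulting polynomial.

Loss of memory is known for scrambling reservoirs~\cite{xiong} and monitored random circuits~\cite{mo}. Ref.~\cite{pathirana} derives central limit theorems for measurement records from a forgetting assumption on the outcome-averaged channel, and Lemma~\ref{lem:average} follows the same general principle. The benefit of scaling the kernel bandwidth with the output length, as Eq.~\eqref{eq:kernel} does, was shown in Ref.~\cite{rudolph}.

\section{Upper bound on the loss variance}
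\label{app:upper}

This appendix proves the $1/T$ and $1/T^2$ bounds together. We write $u$ for the uniform law on the $d_B$ outcomes, $\|\cdot\|_1$ for the $\ell^1$ norm of a vector, and $\|X\|_{L^2}=(\E X^2)^{1/2}$ for a real random variable.

\begin{theorem}[Formal upper bound]
\label{thm:upper}
Let $U_1,\dots,U_T$ be independent 2-designs. For every density matrix $\rho_0$, readout $f$, target $P_T$ and $T\ge1$,
\begin{equation}
\Var[\Lmmd]\le\min\left\{\frac{72M^2}{T},\ \frac{144M^2(1+M)^2}{T^2}\right\}.
\end{equation}
\end{theorem}

The formal bound of Ref.~\cite{zlfz} is $M^2(C_2+2C_1)^2/(2T)$, where $d\ge4$, $C_1\ge1+2\sqrt d$ and $C_2\ge1+2d$. It exceeds $180M^2/T$, so it follows from Theorem~\ref{thm:upper}.

The proof has two steps. Lemma~\ref{lem:forget} shows that one outcome forgets the initial state. Lemma~\ref{lem:average} turns this into concentration for the exponential of a time average, which covers both circuit-dependent terms of the loss.

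\begin{lemma}[Forgetting]
\label{lem:forget}
Start the sampler in any fixed state $\rho$, with independent 2-design blocks, and let $p$ be the law of $z_n$ given the blocks. Then $\E\|p-u\|_1^2\le2^{1-n}$ for all $n\ge1$.
\end{lemma}

\begin{proof}
We use the standard second moment of a 2-design~\cite{mele}: for Hermitian $O$ and $R$ with $\Tr R=0$,
\begin{equation}
\E\big[(\Tr OURU^\dagger)^2\big]=\frac{\Tr O^2-(\Tr O)^2/d}{d^2-1}\,\Tr R^2 .
\label{eq:haar}
\end{equation}
Write the state after $t$ steps, averaged over outcomes, as $I/d+R_t$. Then $R_t$ is traceless and $R_t=\sum_z\Pi_zU_tR_{t-1}U_t^\dagger\Pi_z$. In other words, $R_t$ is the Hilbert--Schmidt projection of $U_tR_{t-1}U_t^\dagger$ onto the traceless block-diagonal Hermitian matrices, a real space of dimension $d^2/d_B-1$. Summing Eq.~\eqref{eq:haar} over an orthonormal basis of this space gives
\begin{equation}
\E\Tr R_t^2=\frac{d^2/d_B-1}{d^2-1}\,\E\Tr R_{t-1}^2\le\frac12\,\E\Tr R_{t-1}^2 .
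\label{eq:contract}
\end{equation}
Also $\Tr R_0^2=\Tr\rho^2-1/d\le(d^2-1)/d^2$. Since $p(z)-1/d_B=\Tr\Pi_zU_nR_{n-1}U_n^\dagger$ and $\Tr\Pi_z^2=d_A$, Cauchy--Schwarz and Eq.~\eqref{eq:haar} give
\[
\E\|p-u\|_1^2\le d_B\sum_z\E\big[(p(z)-1/d_B)^2\big]\le\frac{d_B^2d_A}{d^2-1}\,\E\Tr R_{n-1}^2\le\frac{2^{1-n}}{d_A},
\]
which proves the claim.
\end{proof}

The rest of the argument is classical probability. Let $(z_t)$ and $(z_t')$ be the outcomes of two runs of the same circuit, independent given $\bU$.

\begin{lemma}[Exponential of a time average]
\label{lem:average}
Let $h_1,\dots,h_T$ be fixed functions of two outcomes, with values in $[0,M]$, and put $S=T^{-1}\sum_th_t(z_t,z_t')$. Under the assumptions of Theorem~\ref{thm:upper}, the standard deviation of $F=\E[e^{-S}\mid\bU]$ is at most
\[
\epsilon_T:=\min\big\{M\sqrt{8/T},\ 4M(1+M)/T\big\}.
\]
\end{lemma}

\begin{proof}
Let $\bar h_t$ be the mean of $h_t$ under $u\otimes u$, and put $\eta_t=h_t(z_t,z_t')-\bar h_t$, so that $|\eta_t|\le M$. Then $S=a+D$, where $a=T^{-1}\sum_t\bar h_t$ is a constant and $D=T^{-1}\sum_t\eta_t$.

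Fix $0\le s<t$, and let $\mathcal G_s$ be generated by the whole circuit $\bU$ and the first $s$ outcomes of both runs. Given $\mathcal G_s$, the outcomes $z_t$ and $z_t'$ are independent, with laws $p$ and $p'$, say. As $|h_t-M/2|\le M/2$,
\[
\big|\E[\eta_t\mid\mathcal G_s]\big|\le\frac M2\,\|p\otimes p'-u\otimes u\|_1\le\frac M2\big(\|p-u\|_1+\|p'-u\|_1\big).
\]
Each of $p,p'$ arises by running $U_{s+1},\dots,U_t$ from the state of the corresponding run at time $s$. That state is determined by the first $s$ blocks and outcomes, which are jointly independent of the later blocks. Applying Lemma~\ref{lem:forget} conditionally on this state gives
\begin{equation}
\big\|\E[\eta_t\mid\mathcal G_s]\big\|_{L^2}\le M\,2^{(1+s-t)/2}.
\label{eq:decay}
\end{equation}
The case $s=0$ bounds $\E[\eta_t\mid\bU]$. For $s\ge1$, the variable $\E[\eta_s\eta_t\mid\bU]=\E\big[\eta_s\,\E[\eta_t\mid\mathcal G_s]\bigm|\bU\big]$ has $L^2$ norm at most $M^22^{(1+s-t)/2}$, because conditional expectation contracts $L^2$. We now sum, using $\eta_t^2\le M^2$ and $\sum_{n\ge1}2^{(1-n)/2}=2+\sqrt2<7/2$:
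\begin{equation}
\big\|\E[D\mid\bU]\big\|_{L^2}\le\frac{4M}{T},\qquad
\big\|\E[D^2\mid\bU]\big\|_{L^2}\le\frac{M^2}{T^2}\Big(T+2T\cdot\frac72\Big)=\frac{8M^2}{T}.
\label{eq:moments}
\end{equation}

Both $a$ and $a+D$ lie in $[0,\infty)$, where the first two derivatives of $e^{-x}$ are at most $1$ in absolute value. Taylor's theorem at $a$, to first and to second order, therefore gives
\[
|F-e^{-a}|^2\le\E[D^2\mid\bU],\qquad
|F-e^{-a}|\le\big|\E[D\mid\bU]\big|+\tfrac12\,\E[D^2\mid\bU].
\]
With Eq.~\eqref{eq:moments}, these yield $\|F-e^{-a}\|_{L^2}\le\epsilon_T$. Since $e^{-a}$ is a constant, the standard deviation of $F$ obeys the same bound.
\end{proof}

It remains to recognize the terms of the loss as instances of $F$.

\medskip
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Expand
\[
\Lmmd=\|P_T\|_K^2+\|Q_\bU\|_K^2-2\int\langle\delta_x,Q_\bU\rangle_K\,dP_T(x).
\]
The first term is constant. Lemma~\ref{lem:average} applies to $\|Q_\bU\|_K^2$ with $h_t(z,z')=\varphi(|f(z)-f(z')|)$. For each fixed $x$, it applies to $\langle\delta_x,Q_\bU\rangle_K$ with $h_t(z,z')=\varphi(|x_t-f(z)|)$. By Minkowski's inequality, the standard deviation of $\Lmmd$ is at most $3\epsilon_T$. Squaring gives the theorem.
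\end{proof}

\section{Lower bound on the loss variance}
\label{app:lower}

As in Ref.~\cite{zlfz}, the initial state is now pure, $\rho_0=|\psi_0\rangle\langle\psi_0|$, and we fix outcomes $i\ne j$ with $c:=\varphi(|f(i)-f(j)|)>0$. With $(n)_4=n(n+1)(n+2)(n+3)$, set
\[
\Gamma=\frac{4d_A^2(d_A+1)}{(2d_A+1)\,(d)_4},\qquad
r_T=\E\exp\Big[-\frac1T\sum_{t=2}^T\varphi(|f(z_t)-f(z_t')|)\Big].
\]
In $r_T$, two runs share $U_2,\dots,U_T$ and enter step 2 in the states $|\phi_i\rangle|i\rangle$ and $|\phi_j\rangle|j\rangle$, where $\phi_i,\phi_j$ are independent Haar-random memory states. If the later blocks are independent Haar unitaries or 2-designs, every orthonormal pair of input states gives the same average by unitary invariance. In that case $r_T$ is the coefficient of the same name in Ref.~\cite{zlfz}.

\begin{theorem}[Formal lower bound]
\label{thm:lower}
Let $U_1$ be a 4-design independent of $(U_2,\dots,U_T)$, whose joint law is arbitrary. For every target $P_T$ and $T\ge1$,
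\begin{equation}
\Var[\Lmmd]\ge\Gamma\,r_T^2\,(1-e^{-c/T})^2\ge\frac{C_-}{T^2},\qquad C_-=\Gamma c^2e^{-2M}.
\label{eq:lower}
\end{equation}
\end{theorem}

These are the two formal lower bounds of Ref.~\cite{zlfz}, with the same constants. To prove them we shift probability between the first outcomes $i$ and $j$, which moves $Q_\bU$ along a line and the loss along a parabola. The leading coefficient of that parabola is controlled by the following deterministic fact.

\begin{lemma}[Separation by the first coordinate]
\label{lem:separate}
Let $\mu$ and $\nu$ be finitely supported probability measures on $[0,1]^T$, concentrated on $\{x_1=f(i)\}$ and $\{x_1=f(j)\}$, respectively. Then $\|\mu-\nu\|_K^2\ge2(e^{c/T}-1)\langle\mu,\nu\rangle_K$.
\end{lemma}

\begin{proof}
Let $\tilde\nu$ be $\nu$ with the first coordinate overwritten by $f(i)$. By Eq.~\eqref{eq:kernel}, $\|\tilde\nu\|_K=\|\nu\|_K$ and $\langle\mu,\tilde\nu\rangle_K=e^{c/T}\langle\mu,\nu\rangle_K$. The left side of the claim minus the right side is therefore $\|\mu-\tilde\nu\|_K^2$, which is nonnegative because $K_T$ is positive semidefinite.
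\end{proof}

We now identify the random position of $Q_\bU$ on the line.

\medskip
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For fixed later blocks, $Q_\bU$ is linear in $U_1\rho_0U_1^\dagger$, so $\Lmmd$ and $\Lmmd^2$ are polynomials of degree at most four in that matrix. We may thus take $U_1$ to be Haar-random. Then $U_1|\psi_0\rangle$ is distributed as a normalized complex Gaussian vector. Splitting that vector into its $d_B$ components of dimension $d_A$, we can write
\[
U_1|\psi_0\rangle=\sum_z\sqrt{q_z}\,|\phi_z\rangle|z\rangle,\qquad q_z=\frac{G_z}{\sum_wG_w}.
\]
The squared lengths $G_z$ have density proportional to $g^{d_A-1}e^{-g}$, the directions $\phi_z$ are Haar-random, and all of them are independent. Let $Q_z$ be the law of the trajectory given the circuit and $z_1=z$. It depends only on $\phi_z$ and $U_2,\dots,U_T$, and $Q_\bU=\sum_zq_zQ_z$.

Put $m=q_i+q_j$ and $V=(q_i-q_j)/m=(G_i-G_j)/(G_i+G_j)$. The joint density of $(G_i+G_j,V)$ is proportional to $g^{2d_A-1}e^{-g}(1-v^2)^{d_A-1}$ on $(0,\infty)\times(-1,1)$. Hence $V$ is symmetric and independent of the remaining data
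\[
\mathcal H=\big(G_i+G_j,\ (G_z)_{z\ne i,j},\ (\phi_z)_z,\ U_2,\dots,U_T\big).
\]
These data determine $m$, every $Q_z$, and every $q_z$ with $z\ne i,j$. Since
\[
q_iQ_i+q_jQ_j=\frac m2\,(Q_i+Q_j)+\frac{mV}{2}\,(Q_i-Q_j),
\]
Eq.~\eqref{eq:loss} becomes
\[
\Lmmd=\alpha+\beta V+\frac{m^2}{4}\,\|Q_i-Q_j\|_K^2\,V^2,
\]
with all three coefficients determined by $\mathcal H$. By symmetry, $V$ and $V^2$ are uncorrelated, so the linear term can only increase the conditional variance. As $m$ is independent of $(Q_i,Q_j)$, we obtain
\begin{align}
\Var[\Lmmd]\ge\E\Var[\Lmmd\mid\mathcal H]
&\ge\frac1{16}\,\Var[V^2]\;\E[m^4]\;\E\|Q_i-Q_j\|_K^4\nonumber\\
&\ge\frac14\,\Var[V^2]\;\E[m^4]\;(e^{c/T}-1)^2\big(\E\langle Q_i,Q_j\rangle_K\big)^2,
\label{eq:parabola}
\end{align}
where the last step uses Lemma~\ref{lem:separate} and Jensen's inequality.

The prefactor consists of two Beta moments. We have $V^2\sim{\rm Beta}(1/2,d_A)$ and $m\sim{\rm Beta}(2d_A,d-2d_A)$, with $m=1$ if $d_B=2$. Therefore
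\[
\frac14\,\Var[V^2]\;\E[m^4]=\frac{d_A}{(2d_A+1)^2(2d_A+3)}\cdot\frac{(2d_A)_4}{(d)_4}=\Gamma .
\]
Finally, $\E\langle Q_i,Q_j\rangle_K=e^{-c/T}r_T$, so the right side of Eq.~\eqref{eq:parabola} is the middle expression of Eq.~\eqref{eq:lower}. It is at least $\Gamma c^2e^{-2M}/T^2$, because $e^{c/T}-1\ge c/T$ and $K_T\ge e^{-M}$.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together prove Theorem~\ref{thm:main}, with $C_+'=144M^2(1+M)^2$.

\end{document}
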